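# Submodular Secretary Problem with Shortlists without Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Shadravan obtained the competitive ratio $1-1/e-\epsilon$ for the submodular $k$-secretary problem with shortlists, assuming that the objective is monotone. We remove this assumption. For every nonnegative submodular function and every $k$, we obtain the ratio $1-(1-1/k)^k-\epsilon$ with a shortlist of size $(1/\epsilon)^{O(k)}$, in time linear in the number $n$ of items. Up to $\epsilon$, no shortlist of size independent of $n$ gives a better ratio. To our knowledge, the best one-pass guarantee previously known for these functions was $1/2$. If only $d$ items can have a negative marginal value, a shortlist of size $O(k(2/\epsilon)^d\log(1/\epsilon))$ gives the ratio $1-1/e-\epsilon-o_k(1)$.

We then turn to matroids of rank $k$ and obtain the ratio $1-1/e-\epsilon$, again without monotonicity and with a shortlist of size $(1/\epsilon)^{O(k)}$. Here we prove that exponential size is necessary. Every fixed ratio above $1/2$ requires a shortlist of size $2^{\Omega(k)}$, even with unlimited memory and computation. All our algorithms also work in one pass over a random-order stream.

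## 1 Introduction

In the secretary problem, candidates appear in random order and each must be accepted or rejected on the spot. In the submodular $k$-secretary problem [5, 14], up to $k$ candidates may be accepted, and the accepted set is scored by a submodular function.

Agrawal, Shadravan and Stein [2] allowed the algorithm to postpone its final choice by keeping a shortlist. For monotone objectives they reached the ratio $1-1/e-\epsilon-O(1/k)$ with a shortlist of size $k2^{\mathrm{poly}(1/\epsilon)}$. The main theorem of Shadravan [19] gives the ratio $1-1/e-\epsilon$ with a shortlist of size $\tilde O(k/\epsilon^2)$, in time $\tilde O(n/\epsilon)$.

Both analyses need monotonicity, because they require that the items chosen so far do not lower the value of the optimal set when added to it. This fails for cut functions and for objectives that penalize redundancy. For such functions, the known one-pass algorithms stop at $1/2$. We show that the monotone ratio can nevertheless be attained, and we study how long the shortlist must be.

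**The shortlist model.** An item can be shortlisted only when it arrives, and it occupies its place permanently. A streaming algorithm may reuse its buffer. On the other hand, a shortlist algorithm may remember the items it has rejected. Thus neither algorithms nor lower bounds transfer automatically between the two models.

### 1.1 Problem definition

The $n$ items of a set $\mathcal U$ arrive in uniformly random order. The objective $f:2^{\mathcal U}\to\mathbb R_{\ge0}$ is submodular. A set is *feasible* if it has at most $k$ items or, in the matroid version, if it is independent in a matroid of rank $k$. Let $S^*$ be an optimal feasible set, and let $\mathrm{OPT}=f(S^*)$.

The algorithm knows $n$ and $k$. It may query the value and feasibility of any set of items that have arrived. On each arrival it decides irrevocably whether to shortlist the item, and at the end it returns a feasible subset $S$ of the shortlist. Its competitive ratio is at least $\rho$ if $\mathbb E f(S)\ge\rho\,\mathrm{OPT}$ on every instance. Bounds on the shortlist hold in every execution. Queries and arithmetic operations take unit time.

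We write $\Delta(x\mid S)=f(S+x)-f(S)$ and $\rho_k=1-(1-1/k)^k$. An item $x$ is *harmful* if $\Delta(x\mid S)<0$ for some $S$. Thus $f$ is monotone exactly when no item is harmful. Throughout, $0<\epsilon\le1/2$.

### 1.2 Related Work

Liu, Rubinstein, Vondrák and Zhao [16] reduced the memory for monotone objectives to $O(k/\epsilon)$. They also obtained $1/e-\epsilon$ for non-monotone objectives and large $k$. Abdi et al. [1] recently reached $1-1/e-O(\log k/\sqrt k)$ for monotone objectives with no shortlist. For non-monotone objectives and large $k$, they proved that no algorithm without a shortlist exceeds $0.4971$.

For non-monotone streaming under a cardinality constraint, Alaluf et al. [3] obtain $1/2-\epsilon$ in any order, using exhaustive search on the stored items. With polynomially many queries, the optimal ratio in that model is $4/9$ [15]. Rubinstein and Zhao [18] proved that, even in random order, the ratio $1/2+\epsilon$ requires a buffer of size $\Omega(n/k^2)$ when $n=2^{o(k)}$.

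For matroids and monotone objectives, Shadravan [19] obtained $\frac12(1-e^{-2}-\epsilon)$ with a shortlist. Buchbinder et al. [7] obtain $1-1/e-\epsilon$ in $O(\log(1/\epsilon))$ random-order passes. Without monotonicity, Nematollahi, Vladu and Zhao [17] obtain $1/2-\epsilon$ in one random-order pass and $1-1/e-\epsilon$ offline, both in time exponential in the rank.

### 1.3 Our Results

**Theorem 1.** *For every $k$ and $\epsilon$, there is an algorithm for the submodular $k$-secretary problem with shortlists that has competitive ratio at least $1-(1-1/k)^k-\epsilon$ for every nonnegative submodular function. Its shortlist has size $(1/\epsilon)^{O(k)}$, and its running time is $n(1/\epsilon)^{O(k)}$.*

The ratio $\rho_k$ is optimal among shortlists of size independent of $n$ (Proposition 5). The exponent can be reduced when few items are harmful.

**Theorem 2.** *Let $k\ge2$. Suppose that at most $d$ items are harmful, where $d$ is known but the items are not, and put $h=\min(d,k)$. There is an algorithm with competitive ratio at least $1-1/e-\epsilon-8\sqrt{\ln k/k}$, shortlist size $O(k(2/\epsilon)^h\log(1/\epsilon))$, and running time $O(n(2/\epsilon)^h\log(1/\epsilon))$.*

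The case $d=0$ is the setting of [19], whose analysis also requires $\epsilon=\Omega(1/\sqrt k)$. That case is already essentially covered by [1]. The new cases are those with $d>0$. For fixed $\epsilon$, the shortlist is linear in $k$ when $d=O(1)$ and polynomial when $d=O(\log k)$.

**Theorem 3.** *For matroids of rank $k$ and nonnegative submodular functions, the ratio $1-1/e-\epsilon$ is achievable with a shortlist of size $(1/\epsilon)^{O(k)}$, in time $n(1/\epsilon)^{O(k)}$.*

**Theorem 4.** *For every $\epsilon$ there is $c>0$ such that, for all large $k$, no algorithm with a shortlist of size at most $2^{ck}$ has ratio greater than $1/2+\epsilon$ for nonnegative submodular functions on matroids of rank $k$. This holds for partition matroids with two parts, and for algorithms with unlimited memory and computation.*

Thus, for matroids, every fixed ratio strictly between $1/2$ and $1-1/e$ has optimal shortlist size $2^{\Theta(k)}$.

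**Proposition 1.** *The ratios in Theorems 1–3 are also achieved in one pass over a random-order stream, with memory obeying the stated shortlist bounds.*

*Proof.* The algorithms below query only shortlisted items and the current item. Their other data fit within the same bounds. ∎

Together with [18], this shows that the exponent $O(k)$ in Theorem 1 cannot be replaced by $o(k)$ for streaming algorithms. We do not prove such a lower bound for cardinality-constrained algorithms that remember rejected items. Whether those can reach $1-1/e-\epsilon$ with a polynomial shortlist remains open.

## 2 Preliminaries

We use two standard lemmas.

**Lemma 1** ([9, 8]). *Let $g$ be nonnegative and submodular.*

1. *If $R$ contains each item of $A$ independently with probability $p$, then $\mathbb E g(R)\ge p\,g(A)$.*
2. *If a random set $R$ contains each item with probability at most $q$, with arbitrary correlations, then $\mathbb E g(R)\ge(1-q)g(\emptyset)$.*

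**Lemma 2** (Brualdi [6]). *For bases $A,B$ of a matroid, there is a bijection $\pi:B\to A$, fixing $A\cap B$, such that $A-\pi(b)+b$ is a base for every $b\in B$.*

As in [10], we assign the order statistics of $n$ uniform numbers to the successive arrivals. They can be generated one at a time with constant memory. The items then have independent uniform arrival times $t_x\in[0,1]$.

The following quantity takes the place of monotonicity.

**Definition 1.** For $X\subseteq\mathcal U$ and a feasible set $O\subseteq X$, the *floor* of $O$ in $X$ is
$$V(O,X)=\min_{T\subseteq X}f(O\cup T)\in[0,\mathrm{OPT}].$$
An algorithm is *$(\rho,\delta)$-good* if, for all such $X$ and $O$, running it on $X$ with independent uniform arrival times gives expected value at least $\rho V(O,X)-\delta\,\mathrm{OPT}$. Here $\rho\le1$, and OPT always refers to $\mathcal U$.

**Lemma 3.** *Obtain $X'$ by deleting each item of $X$ independently with probability $q$. Then*
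$$\mathbb E V(O\cap X',X')\ge V(O,X)-q\,\mathrm{OPT}.$$

*Proof.* Put $O'=O\cap X'$. For $T\subseteq X'$, submodularity gives
$$f(O\cup T)-f(O'\cup T)\le f(O)-f(O').$$
Hence $V(O',X')\ge V(O,X)-f(O)+f(O')$. Apply Lemma 1(1). ∎

We may therefore discard the items that arrive before time $q$. Conditioned on which items these are, the remaining times are independent and uniform, and we rescale them to $[0,1]$.

The next reduction repeats random subsampling in the manner of color coding [4].

**Lemma 4.** *Suppose at most $d$ items are harmful, where $d=\infty$ is allowed. Let $h=\min(d,k)$ and $0<q\le1/2$. Running $\lceil q^{-h}\ln(1/q)\rceil$ copies of a $(\rho,\delta)$-good algorithm on suitable random subsets, and returning the best output, gives competitive ratio at least $\rho-\delta-2q$.*

*Proof.* The subsets are independent of each other and of the arrival times.

If $h=k$, give each item to each copy with probability $q$. Call a copy *successful* if its input $X$ contains $S^*$. Condition on success, and let $T\subseteq X\setminus S^*$ attain $V(S^*,X)$. Each item belongs to $T$ with probability at most $q$. Lemma 1(2), applied to $f(S^*\cup\cdot)$, gives $\mathbb E V(S^*,X)\ge(1-q)\mathrm{OPT}$.

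If $h=d<k$, give each item to each copy with probability $1-q$. Let $B$ be the set of harmful items outside $S^*$, so that $V(S^*,\mathcal U\setminus B)=\mathrm{OPT}$. Call a copy successful if its input $X$ avoids $B$. Conditioned on success, Lemma 3 gives $\mathbb E V(S^*\cap X,X)\ge(1-q)\mathrm{OPT}$.

In both cases a copy succeeds with probability at least $q^h$, so some copy succeeds with probability at least $1-q$. The first successful copy has the conditional distribution just considered. The expected output is therefore at least $(\rho(1-q)^2-\delta)\mathrm{OPT}$. ∎

Our analyses follow a *run*, whose state at time $t$ is determined by the arrivals before $t$. Each state declares some items *exposed*, whether or not they have already arrived. Let $\tau_o(t)$ be the total time before $t$ during which $o$ is exposed. The next lemma is a form of the deletion coupling of [1], which goes back to the conditioning arguments of [2, 16].

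**Lemma 5.** *Suppose that whenever $o$ is exposed at a time $t>t_o$, it was not exposed at $t_o$, and the run up to $t$ equals the run in which $o$ never arrives. If $g(t)\ge0$ is determined by the run before $t$, then*
$$\mathbb E\big[g(t_o)\mathbf 1\{o\text{ exposed at }t_o\}\big]\ \ge\ \mathbb E\int_0^1\frac{g(t)\mathbf 1\{o\text{ exposed at }t\}}{1-\tau_o(t)}\,dt.$$

*Proof.* Fix all other arrival times. Use bars for the run in which $o$ never arrives, and let $I$ be the set of times at which $o$ is exposed in that run. The two runs agree up to $t_o$, so the left side equals $\int_I\bar g(t)\,dt$.

If $o$ is exposed at $t$ in the real run, then the runs agree up to $t$, we have $t\in I$, and $t_o\notin I\cap[0,t)$. The last event has probability $1-\bar\tau_o(t)$. The expected integrand on the right is thus at most $\bar g(t)\mathbf 1\{t\in I\}$. ∎

## 3 Cardinality Constraints

By Lemma 4, it suffices to design good algorithms. We give a fast one for large $k$ and a branching one for every $k$.

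### 3.1 Algorithm description

The first algorithm uses a price that rises with each acceptance and decays over time. This pricing rule is due to Abdi et al. [1]. We give a version whose guarantee is stated in terms of the floor.

> **Algorithm 1 (Price).** Let $k\ge2$, $\eta=\sqrt{\ln k/k}$ and $\kappa=k(e^\eta-1)/\eta$.
>
> 1. Observe and discard the items arriving before time $\eta$. Let $M$ be the maximum of $0$ and their values $\Delta(x\mid\emptyset)$. Rescale the remaining time to $[0,1]$, and set $S=\emptyset$.
> 2. At time $t$, use the price $p_t=Mk^{-2}e^{1-t}e^{\eta(|S|-\kappa t)}$.
> 3. If an arriving item $x$ has gain $\Delta(x\mid S)>p_t$, and $|S|+1\le(1+5\eta)k$, shortlist it, record its gain, and add it to $S$.
> 4. Return the $k$ items of $S$ with the largest recorded gains, or $S$ itself if $|S|\le k$.

The second algorithm keeps a collection of *nodes* $(P,Q,j)$. The items of $P$ are fixed in the solution, the items of $Q$ are optional, and $j$ is a counter. Let $A(\theta)$ contain each item of $A$ independently with probability $\theta$, and define
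$$F_\theta(P,A)=\mathbb E f(P\cup A(\theta)),\qquad \Phi_\theta(P,Q)=\max\{F_\theta(P,A):A\subseteq Q,\ P\cup A\text{ feasible}\}.$$
Both are computed exactly by enumeration. Potentials of this kind appear in [11, 12, 15], and a tree of partial solutions is used in [13].

> **Algorithm 2 (Branch).** The inputs are a guess $v$ for OPT, finite test sets $\Theta_t\subseteq[0,1]$, and an integer $D\ge2k$. Let $\xi=\epsilon^2v/k$.
>
> 1. Start with the node $(\emptyset,\emptyset,0)$.
> 2. An item $x$ arriving at time $t$ *improves* a node $(P,Q,j)$ if $\Phi_\theta(P,Q+x)>\Phi_\theta(P,Q)+\xi$ for some $\theta\in\Theta_t$.
> 3. For every existing node that $x$ improves and that was reached in fewer than $D$ moves, shortlist $x$ and replace the node by the results of these moves:
>    - *store:* $(P,Q+x,j)$;
>    - *fix:* $(P+x,Q,j+1)$, if $j<k$;
>    - *skip:* $(P,Q,j+1)$, if $j<k$.
> 4. Return the best feasible set $P\cup A$ with $A\subseteq Q$, over all nodes.

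If $x$ improves a node, then $P+x$ is feasible, so the fix move is valid. In this section we use the fixed grid and the depth bound
$$\Theta_t=\Theta=\{0,1/J,\dots,1\},\quad J=\lceil2k^2/\epsilon^2\rceil,\quad D=\lfloor k+(k+1)|\Theta|k/\epsilon^2\rfloor+1.\tag{1}$$
Call $v$ *correct* if $\mathrm{OPT}\le v<2\,\mathrm{OPT}$. We may assume $\mathrm{OPT}>0$.

### 3.2 Analysis of the algorithms

**Proof overview.** In Price, the prices of accepted items pay for the optimal items that lie below the price. Lemma 5 accounts for those above it.

In Branch, we follow one node. It stores items outside $O$, and it fixes or skips items of $O$. Its potential grows as $\theta$ increases and as items of $O$ are fixed. To obtain $\rho_k$, we need a clock that runs slightly faster than real time. The denominator in Lemma 5 supplies the required speed.

#### 3.2.1 The price algorithm

**Proposition 2.** *Price is $(1-1/e,\,8\eta)$-good. It shortlists $O(k)$ items and takes constant time per item, plus $O(k)$ time at the end.*

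*Proof.* The resource bounds are immediate. Note that $1/k\le\eta\le1$, $\kappa\le(1+\eta)k$, and $M\le\mathrm{OPT}$.

Call an item *large* if $\Delta(x\mid\emptyset)>M$. If more than $\eta k$ items are large, then the $\lfloor\eta k\rfloor+1$ best singletons all missed the sample. This has probability at most $(1-\eta)^{\eta k}\le1/k$. Condition on a sample for which at most $\eta k$ items are large.

An item that is not large can be accepted only if $p_t<M$. This forces
$$|S|<\kappa+2\ln k/\eta\le(1+3\eta)k.$$
Even without the size test, the final set would have at most $(1+4\eta)k+1\le(1+5\eta)k$ items. So that test rejects nothing.

Let $O'$ and $X'$ be the parts of $O$ and $X$ outside the sample, and put $V'=V(O',X')$. The quantity $\varphi_t=e^{t-1}p_t$ decays at relative rate $\eta\kappa=k(e^\eta-1)$ and is multiplied by $e^\eta$ at each acceptance. Adding its changes gives
$$\sum_{x\text{ accepted}}\varphi_{t_x}=k\int_0^1\varphi_t\,dt+\frac{\varphi_1-\varphi_0}{e^\eta-1}\ge k\int_0^1\varphi_t\,dt-\eta\,\mathrm{OPT}.\tag{2}$$
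Values at $t_x$ are taken just before the acceptance. Adding the changes of $e^{t-1}f(S_t)$ in the same way gives
$$f(S_1)\ge\int_0^1e^{t-1}f(S_t)\,dt+\sum_{x\text{ accepted}}\varphi_{t_x}+\sum_{o\in O'}e^{t_o-1}\big(\Delta(o\mid S_{t_o})-p_{t_o}\big)^+.\tag{3}$$

Declare $o$ exposed when $\Delta(o\mid S_t)>p_t$. A rejected item does not affect the run, and an accepted item is never exposed again. By Lemma 5, the expectation of the last sum in (3) is at least
$$\mathbb E\int_0^1e^{t-1}\sum_{o\in O'}\big(\Delta(o\mid S_t)-p_t\big)^+dt\ \ge\ \mathbb E\int_0^1e^{t-1}\big(V'-f(S_t)-kp_t\big)\,dt.$$
Here we used submodularity and $f(O'\cup S_t)\ge V'$. With (2) and (3), this yields $\mathbb E f(S_1)\ge(1-1/e)V'-\eta\,\mathrm{OPT}$.

By submodularity, the output is worth at least $f(\emptyset)$ plus its recorded gains, and hence at least $f(S_1)/(1+5\eta)$. This reduces the bound by at most $5\eta\,\mathrm{OPT}$. Lemma 3 costs another $\eta\,\mathrm{OPT}$, and the excluded samples cost at most $\mathrm{OPT}/k$. ∎

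**Proof of Theorem 2.** Apply Lemma 4 to Price with $q=\epsilon/2$. ∎

#### 3.2.2 Basic properties of the branching algorithm

The three lemmas here hold for every matroid. Items that are infeasible on their own are discarded.

**Lemma 6.** *Branch shortlists $(D/k)^{O(k)}$ items and spends $|\Theta_t|(D/k)^{O(k)}$ time per item.*

*Proof.* A node is identified by its sequence of moves. This sequence has length at most $D$ and contains at most $k$ moves other than store. No current node's sequence is a prefix of another's. After padding with store moves, we see that the number of nodes is at most
$$\sum_{i\le k}\binom Di2^i\le(2eD/k)^k.$$
Every shortlisted item lies in the set $Q$ of some current node, and $|Q|\le D$. Evaluating $\Phi_\theta$ requires enumerating sets of at most $k$ items out of at most $D+1$, together with their subsets. ∎

**Lemma 7.** *Suppose Branch is $(\rho,\delta)$-good when $v$ is correct. Then there is a $(\rho,\delta+2\epsilon)$-good algorithm that needs no guess. Its shortlist and running time are larger by a factor $O(\epsilon^{-2}\log(k/\epsilon))$.*

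*Proof.* Let $M_t$ be the largest singleton value seen up to and including time $t$, initially $0$. Shortlist nothing before time $\epsilon$. Afterwards, maintain a copy of Branch for each power of two $v$ with
$$M_t\le v<kM_t/\epsilon^2.$$
All copies use the interval $[\epsilon,1]$ rescaled to $[0,1]$. Stop if $M_t$ increases more than $\epsilon^{-2}$ times after time $\epsilon$. Return the best output of a maintained copy, or $\emptyset$ if that is better. This gives the resource bounds.

The copy with correct $v$ is never dropped, since $M_t\le\mathrm{OPT}$. Before it starts, every item has singleton value at most $\xi$ and could not have improved a node. It therefore behaves as if it had run from time $\epsilon$. If it never starts, its output would have been $\emptyset$. Discarding the initial items costs at most $\epsilon\,\mathrm{OPT}$ by Lemma 3.

The $i$-th best singleton, arriving at time $t$, raises the maximum with probability at most $(1-t)^{i-1}$. The expected number of increases after time $\epsilon$ is thus at most $\int_\epsilon^1dt/t=\ln(1/\epsilon)$. By Markov's inequality, we stop early with probability at most $\epsilon$. ∎

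Fix a node, a value $\theta\in(0,1]$, and a maximizer $A$ in the definition of $\Phi=\Phi_\theta(P,Q)$. Ties are always broken by a fixed rule. Introduce a dummy symbol $\bot$, with $A-\bot=A$. For $a\in A\cup\{\bot\}$, put
$$\mu(x,a)=\mathbb E\,\Delta\big(x\mid P\cup(A-a)(\theta)\big).$$
Let $c_a=\mu(a,a)$ for $a\in A$, and let $c_\bot=0$.

**Lemma 8.** *We have $c_a\ge0$ for all $a$. Except at finitely many $\theta$, we have $\partial_\theta\Phi=\sum_{a\in A}c_a$. If $o\notin P\cup Q$ and $P\cup(A-a)+o$ is feasible, then*
$$\Phi_\theta(P,Q+o)\ge\Phi+\theta\big(\mu(o,a)-c_a\big),\tag{4}$$
$$\Phi_\theta(P+o,Q)\ge\Phi+\mu(o,a)-c_a.\tag{5}$$

*Proof.* We have $F_\theta(P,A-a)=\Phi-\theta c_a$, so maximality gives $c_a\ge0$. The function $\Phi$ is a maximum of finitely many polynomials, and $\partial_\theta F_\theta(P,A)=\sum_ac_a$. Finally,
$$F_\theta(P,A-a+o)=\Phi-\theta c_a+\theta\mu(o,a),\qquad F_\theta(P+o,A-a)=\Phi-\theta c_a+\mu(o,a).$$
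These identities give (4) and (5). ∎

#### 3.2.3 The value of the branching algorithm

**Proposition 3.** *Under a cardinality constraint, Branch with parameters (1) and correct $v$ is $(\rho_k,5\epsilon)$-good.*

*Proof.* All potentials lie in $[0,v]$. A store move lowers no $\Phi_\theta$ and raises $\sum_{\theta\in\Theta}\Phi_\theta$ by more than $\xi$. Along a sequence of moves, $P$ takes at most $k+1$ values. Hence no node reaches $D$ moves.

Each $\Phi_\theta$ is $kv$-Lipschitz in $\theta$. By the choice of $J$, an item that raises $\Phi_\theta$ by more than $2\xi$ at any $\theta\in[0,1]$ improves the node.

Fix $O\subseteq X$, and write $V=V(O,X)$. If $k=1$, the node reached by store moves alone ends with $\Phi_1\ge f(O)-\xi$, which suffices. Assume $k\ge2$, and put $W=V-2\epsilon v$. If $W<0$, the claim is trivial, so assume $W\ge0$.

*The followed node.* We follow a node with $P\subseteq O$ and $Q\cap O=\emptyset$, together with a parameter $\theta\in[\epsilon,1]$. Put $k'=k-|P|$. If $|A|=k'>0$, let $a\in A$ minimize $c_a$. Otherwise let $a=\bot$. Write $c=c_a$ and $\mu_o=\mu(o,a)$. Then $\partial_\theta\Phi\ge k'c$, and Lemma 8 applies to every $o\in O\setminus P$.

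Declare $o\in O\setminus P$ exposed if $\theta(\mu_o-c)>2\xi$. By (4), an item that is exposed when it arrives improves the node. Whenever the followed node is improved, we take

- the store move for an item outside $O$;
- the fix move for an exposed item of $O$;
- the skip move for any other item of $O$.

The required move exists because $|O|\le k$.

*The clock.* Let $\lambda(t)$ be the minimum of $1/(1-\tau_o(t))$ over the exposed items, or $k/(k-1)$ if there are none. Define
$$\gamma(t)=-k\ln(1-\epsilon/k)+\int_0^t\lambda(u)\,du,\qquad \theta(t)=k\big(1-e^{-\gamma(t)/k}\big).$$
Then $\theta(0)=\epsilon$ and $\theta'=(1-\theta/k)\lambda$. The process is well defined because $\lambda\ge1$ and, for a fixed node, the exposed set changes at only finitely many values of $\theta$. We stop it when $\theta=1$, that is, when $\gamma$ reaches $\gamma^*=-k\ln(1-1/k)$. After that, no item is exposed.

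The process always stops by time $1$. Suppose otherwise. Charge each moment at which some item is exposed to an item attaining the minimum in $\lambda$. Let $b_o$ be the total time charged to $o$. The time charged to $o$ before $t$ is at most $\tau_o(t)$, so
$$\int_0^1\lambda\,dt\ge\sum_{o\in O}-\ln(1-b_o)+\frac{k}{k-1}\Big(1-\sum_{o\in O}b_o\Big).$$
Pad the list $(b_o)$ with zeros to length $k$. By convexity,
$$-\ln(1-b)\ge-\ln(1-1/k)+\frac{k}{k-1}\Big(b-\frac1k\Big).$$
Summing over the list gives $\int_0^1\lambda\,dt\ge\gamma^*$, a contradiction.

*The drift.* Let $Z=\sum_{o\text{ exposed}}(\mu_o-c)$. An unexposed item of $O\setminus P$ has $\mu_o-c\le2\xi/\epsilon=2\epsilon v/k$. By the definition of the floor and submodularity,
$$V\le\mathbb E f\big(O\cup(A-a)(\theta)\big)\le\Phi-\theta c+\sum_{o\in O\setminus P}\mu_o\le\Phi+(k'-\theta)c+Z+2\epsilon v.$$
Since $k'\le k$ and $c\ge0$,
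$$(k'-\theta)c\le(1-\theta/k)k'c\le(1-\theta/k)\,\partial_\theta\Phi.$$
Therefore, between arrivals, $\Gamma=e^\gamma(W-\Phi)$ satisfies
$$\Gamma'=e^\gamma\lambda\big[W-\Phi-(1-\theta/k)\partial_\theta\Phi\big]\le e^\gamma\lambda Z.\tag{6}$$

Store and skip moves do not increase $\Gamma$. By (5), fixing an exposed item $o$ decreases it by at least $e^\gamma(\mu_o-c)$.

Lemma 5 applies to the run $(P,Q,\theta)$: an unexposed arrival from $O$ leaves this run unchanged, and a fixed item is never exposed again. The expected total decrease from fix moves is thus at least
$$\mathbb E\int e^\gamma\sum_{o\text{ exposed}}\frac{\mu_o-c}{1-\tau_o}\,dt\ \ge\ \mathbb E\int e^\gamma\lambda Z\,dt.$$
Together with (6), this gives $\mathbb E\Gamma_{\rm stop}\le\Gamma(0)\le W/(1-\epsilon)$. Hence
$$\mathbb E\Phi_{\rm stop}\ge\Big(1-\frac{(1-1/k)^k}{1-\epsilon}\Big)W\ge(\rho_k-\epsilon)W\ge\rho_kV-5\epsilon\,\mathrm{OPT}.$$
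At the stopping time $\theta=1$, so $\Phi_{\rm stop}$ is the value of a feasible set $P\cup A$. Later store moves keep this set available for the output. ∎

**Proof of Theorem 1.** We have $\rho_k\le1-1/e+1/k$. If $k\ge C/\epsilon^3$ for a sufficiently large absolute constant $C$, apply Theorem 2 with $d=\infty$ and accuracy $\epsilon/2$.

Otherwise, combine Proposition 3, Lemma 7, and Lemma 4 with $q=\epsilon$. The ratio is at least $\rho_k-9\epsilon$. By Lemma 6, the shortlist size and the time per item are $(k/\epsilon)^{O(k)}$, which is $(1/\epsilon)^{O(k)}$ in this range. Running this construction with $\epsilon/9$ completes the proof. ∎

## 4 Matroid Constraints

### 4.1 Algorithm Description

We run Branch with
$$\Theta_t=\{t\},\qquad D=\lfloor k+k/\epsilon^2\rfloor+1.\tag{7}$$
Thus $\theta$ now equals the current time. In the analysis, different optimal items may have to replace different items of $A$, and Lemma 2 pairs them up.

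### 4.2 Analysis of the algorithm

**Proposition 4.** *On every matroid of rank $k$, Branch with parameters (7) and correct $v$ is $(1-1/e,3\epsilon)$-good.*

*Proof.* We first check that no node reaches $D$ moves. By Lemma 8, $\Phi_t$ does not decrease between arrivals. Suppose $x$ improves a node. A maximizer $A'$ for $\Phi_t(P,Q+x)$ contains $x$, and its coefficient $c_x$ is nonnegative. Therefore
$$\Phi_t(P+x,Q)\ge F_t(P,A')+(1-t)c_x\ge\Phi_t(P,Q+x).$$
Both store and fix moves thus raise the potential by more than $\xi$. A sequence contains at most $v/\xi=k/\epsilon^2$ such moves and at most $k$ skip moves.

Fix $O\subseteq X$, write $V=V(O,X)$, and put $W=V-\epsilon v$. We may again assume $W\ge0$. Follow the store move for items outside $O$ and the fix move for items of $O$. Then $P\subseteq O$ and $Q\cap O=\emptyset$. Declare $o\in O\setminus P$ exposed at time $t$ if its arrival at $t$ would improve the followed node. The hypothesis of Lemma 5 holds.

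In the matroid contracted by $P$, extend $A$ and $O\setminus P$ to bases and apply Lemma 2. Replace every image outside $A$ by $\bot$. This gives a map $\pi:O\setminus P\to A\cup\{\bot\}$ that uses each item of $A$ at most once and makes $P\cup(A-\pi(o))+o$ feasible. Put
$$z_o=\mu(o,\pi(o))-c_{\pi(o)}.$$

Let $t\ge\epsilon$. By (4), an unexposed item has $z_o\le\xi/t\le\epsilon v/k$. By submodularity, $\mu(o,\pi(o))\ge\mathbb E\Delta(o\mid P\cup A(t))$. Hence
$$V-\Phi_t\le\sum_{o\in O\setminus P}\mu(o,\pi(o))\le\sum_{a\in A}c_a+\sum_{o\text{ exposed}}z_o^++\epsilon v.$$
Between arrivals, $\Gamma=e^t(W-\Phi_t)$ therefore satisfies $\Gamma'\le e^t\sum_{o\text{ exposed}}z_o^+$.

No move increases $\Gamma$. Together with (5), this shows that fixing $o$ decreases $\Gamma$ by at least $e^tz_o^+$. Lemma 5 now gives $\mathbb E\Gamma(1)\le\mathbb E\Gamma(\epsilon)\le e^\epsilon W$. Thus
$$\mathbb E\Phi_1\ge(1-e^{\epsilon-1})W\ge(1-1/e)V-3\epsilon\,\mathrm{OPT}.\qquad∎$$

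**Proof of Theorem 3.** Proposition 4, Lemma 7, and Lemma 4 with $q=\epsilon$ give the ratio $1-1/e-7\epsilon$. Since $D/k=O(\epsilon^{-2})$, Lemma 6 gives the resource bounds. Replace $\epsilon$ by $\epsilon/7$. ∎

## 5 Impossibility Results

The proof of Theorem 4 combines two ideas. As in the streaming lower bound of Rubinstein and Zhao [18], a group of items is valuable only if a particular small set is left out of the solution. As in the secretary lower bound of Abdi et al. [1], who credit Udwani and Wajc, complete groups exist but are hard to recognize online. The following lemma provides the second property against algorithms with shortlists.

**Lemma 9.** *Let $r\ge2$, $N\ge2r$ and $0<\alpha\le1/2$. There is a random partition of $N$ items into groups of size at most $r$ with the following properties. The items arrive in random order, and the algorithm learns the partition restricted to the arrived items.*

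1. *A shortlist of size at most $L$ contains two items of one group with probability at most $2\alpha L$.*
2. *The probability that no group has size $r$ is at most $4\alpha+(2r)^r/(N\alpha^{r-1})$.*

*Proof.* Give each partition with $g$ groups, all of size at most $r$, probability proportional to $(\alpha/N)^{N-g}$. By symmetry, the induced partition of arrival positions has the same law and is independent of the sequence of item names.

Condition on the partition of the first $i$ positions. Suppose the group of position $i$ has $j\ge1$ later members. Splitting these members into singletons preserves the conditioning and multiplies the weight by $(N/\alpha)^j$. For each $j$, this map has at most $N^j$ preimages per image. The conditional probability that position $i$ has a later group member is therefore at most $\sum_{j\ge1}\alpha^j\le2\alpha$. Summing over the shortlisted positions proves the first claim.

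Taking $i=1$ and using symmetry, the expected number of items in nonsingleton groups is at most $2\alpha N$. So there are at least $N/2$ singletons, except with probability at most $4\alpha$.

Let $p$ be the probability of having at least $N/2$ singletons and no group of size $r$. In each such partition there are at least $(N/(2r))^r$ ways to merge $r$ singletons. Each merge multiplies the weight by $(\alpha/N)^{r-1}$. The resulting partition has a unique group of size $r$, so it determines the original partition and the merge. Hence
$$p\,(N/(2r))^r(\alpha/N)^{r-1}\le1,$$
which proves the second claim. ∎

**Proof of Theorem 4.** Set
$$s=\lceil4/\epsilon\rceil\ge8,\qquad r=s^4,\qquad b=\lfloor(k-r)/s\rfloor.$$
Consider a shortlist bound $1\le L\le e^{b/s^6}/(8s^5)$. For large $k$, this covers all $L\le2^{ck}$ for some $c=\Omega(\epsilon^7)$. Put
$$\alpha=\frac1{4sL},\qquad N=(8rsL)^r\le e^{b/s^2}.$$

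*A family of sets.* Let $C$ consist of $b$ blocks of $s$ items each. Choose $N$ sets independently, each containing one uniformly random item from every block. For $Y\subseteq C$ with density $y=|Y|/|C|$, call such a set $K$ *biased* if
$$|K\setminus Y|/b>1-y+1/s.$$
By Hoeffding's inequality, each set is biased with probability at most $e^{-2b/s^2}$. The probability that some $Y$ has at least $s^3$ biased sets is at most
$$2^{bs}\big(Ne^{-2b/s^2}\big)^{s^3}\le(2/e)^{bs}<1.$$
Fix a list of $N$ sets for which this does not happen.

*The instance.* Let $G$ be a set of $N$ further items, partitioned as in Lemma 9. Assign entries of the list to the groups by a uniformly random injection, and let $K_x$ be the set assigned to the group of $x$. Define
$$f(S)=\frac{|S\cap C|}{|C|}+\frac1r\sum_{x\in S\cap G}\frac{|K_x\setminus S|}{b}.$$
This is a modular function plus a directed cut function, so it is nonnegative and submodular.

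The matroid has two parts. One is $G$, with capacity $r$. The other is $C$, padded with worthless items to size $k-r$, with capacity $k-r$. The rank is $k$, and every feasible set has value at most $2$.

*The optimum.* By Lemma 9, a group of size $r$ exists with probability at least $1-5\alpha\ge1-2/s$. If its assigned set is $K$, the group together with $C\setminus K$ has value $2-1/s$. Hence $\mathbb E\,\mathrm{OPT}\ge2-5/s$.

*The algorithm.* All oracle answers can be simulated from the partition of the arrived items, by giving each new group a random unused entry of the list. So Lemma 9 applies. Except with probability at most $1/(2s)$, the shortlisted items of $G$ belong to distinct groups.

On that event, let $S$ be any feasible subset of the shortlist, and take $Y=S\cap C$. Fewer than $s^3$ items of $S\cap G$ have biased sets, so
$$f(S)\le y+(1-y+1/s)+s^3/r=1+2/s.$$
The expected output is thus at most $1+3/s$. The competitive ratio is at most
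$$\frac{1+3/s}{2-5/s}\le\frac12+\frac4s\le\frac12+\epsilon.\qquad∎$$

Finally, we verify that the ratio in Theorem 1 is optimal. Abdi et al. [1] proved the same bound for algorithms without a shortlist.

**Proposition 5.** *For $k\ge2$, no algorithm for the cardinality constraint whose shortlist size is bounded independently of $n$ has competitive ratio greater than $\rho_k$.*

*Proof.* Apply Lemma 9 with $r=k$, and use the coverage function
$$f(S)=1-\prod_{\text{groups }H}\big(1-|S\cap H|/k\big).$$
A complete group has value $1$. Any $k$ items from distinct groups have value $\rho_k$. With a shortlist of size $L$, the expected output is therefore at most $\rho_k+2\alpha L$, while
$$\mathbb E\,\mathrm{OPT}\ge1-4\alpha-\frac{(2k)^k}{N\alpha^{k-1}}.$$
Let $N\to\infty$ and then $\alpha\to0$. ∎
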